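# Preconditioned inverse iteration: An elementary proof of the sharp convergence estimate for symmetric definite eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Knyazev and Neymeyr, in *A geometric theory for preconditioned inverse iteration III*, LAA 358, 95–114, 2003, obtained a sharp convergence rate estimate for a fixed step preconditioned eigensolver. It assumes a symmetric positive definite matrix and a preconditioner whose error propagation matrix is a strict contraction in the energy norm. The original proof and its two subsequent simplifications all locate the case of poorest convergence in a two-dimensional invariant subspace. We give a self-contained proof that does not need this reduction. The estimate follows from the elementary monotonicity of the method, applied a second time, to a damped matrix and one explicit auxiliary vector. The same argument covers generalized symmetric definite eigenvalue problems and preconditioned subspace iterations.

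*Key words:* Symmetric generalized eigenvalue problem, preconditioned eigensolver, inverse iteration, Rayleigh quotient, Ritz value, sharp convergence estimate

*MSC:* 65F15

## 1 Introduction

Let $A$ be a real symmetric positive definite $n$-by-$n$ matrix with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and Rayleigh quotient $\lambda(u)=(u,Au)/(u,u)$. We write $\|\cdot\|$ for the Euclidean norm and $\|u\|_A=(u,Au)^{1/2}$ for the energy norm, and use the same symbols for the induced matrix norms. Throughout the paper, the preconditioner is a nonsingular matrix $T$ with

$$\|I-T^{-1}A\|_A\le\gamma,\qquad 0\le\gamma<1. \tag{1}$$

One step of *preconditioned inverse iteration* (PINVIT) maps $u\ne0$ to

$$u'=u-T^{-1}\bigl(Au-\lambda(u)u\bigr). \tag{2}$$

Neymeyr (2001a,b) observed that the iterates permitted by (1) lie in a ball, and determined the largest possible value of $\lambda(u')$ for a given $\lambda(u)$. From this analysis, Knyazev and Neymeyr (2003) derived the short estimate reproduced in Theorem 1 below.

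Two shorter proofs have appeared since. Knyazev and Neymeyr (2009) characterize the extremum of the Rayleigh quotient on a cone and use Temple's inequality and a gradient flow to reach a two-dimensional problem. They close by asking whether a textbook-level proof exists. The simplest proof known to us, and the closest to ours, is that of Argentati et al. (2017). It takes a worst pair $u,u'$, verifies a constraint qualification, and writes down the Karush–Kuhn–Tucker conditions. An analysis of the signs of the multipliers leads to a cubic polynomial with at most two positive roots. This confines the pair to a plane, where a separate calculation gives the estimate. We also mention Yserentant (2016), who treats the case $\lambda(u)<\lambda_2$ in a Hilbert space and obtains a different estimate, with a factor depending on $\lambda(u)$.

We retain the easy parts of these works. The ball is due to Neymeyr (2001a). The use of reciprocal eigenvalues, of $A$-orthonormal coordinates, and of the absolute values of these coordinates follows Knyazev and Neymeyr (2003, 2009). Our Lemma 2 is a slight variant of the calculation by which Argentati et al. (2017, Section 4) show that the method is monotone. The comparison of ratios that ends our proof also has a counterpart at the end of theirs.

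The new ingredient is the construction (10)–(11), which deduces the sharp rate from monotonicity itself. These few lines replace both the search for the worst case and the two-dimensional analysis. The only result that we use without proof for Theorem 1 is the spectral theorem.

Section 2 contains the proof for the standard eigenvalue problem. Sections 3 and 4 carry it over to matrix pencils and to subspace iterations. An example in Section 5 shows that the convergence factor cannot be reduced.

## 2 Preconditioned inverse iteration

The following is Theorem 1 of Knyazev and Neymeyr (2003).

**Theorem 1** *Assume (1). Let $u\neq0$ and $\lambda=\lambda(u)\in[\lambda_k,\lambda_{k+1}[$, and let $u'$ be given by (2). Then $u'\ne0$ and $\lambda'=\lambda(u')\le\lambda$, with strict inequality unless $u$ is an eigenvector. Moreover,*

$$\frac{\lambda'-\lambda_k}{\lambda_{k+1}-\lambda'}\le q^2\,\frac{\lambda-\lambda_k}{\lambda_{k+1}-\lambda},\qquad q=\gamma+(1-\gamma)\frac{\lambda_k}{\lambda_{k+1}}. \tag{3}$$

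The original statement lists $\lambda'<\lambda_k$ as a separate alternative. In that case (3) holds as well, its left-hand side being negative. The exception for eigenvectors, for which $u'=u$, is tacit in the original.

We start with monotonicity.

**Lemma 2** *Let $W$ be symmetric positive semidefinite and let $c>0$. If*

$$(x,(W-cI)x)\ge0\qquad\text{and}\qquad\|z-Wx\|\le\|Wx-cx\|, \tag{4}$$

*then $(z,(W-cI)z)\ge0$. The conclusion is strict if the second inequality in (4) is strict.*

**PROOF.** Expanding the scalar products verifies the identity

$$\begin{aligned}(z,(W-cI)z)={}&\bigl(z-cx,\,W(z-cx)\bigr)+c^2\,(x,(W-cI)x)\\&+c\,\bigl(\|Wx-cx\|^2-\|z-Wx\|^2\bigr).\end{aligned} \tag{5}$$

All three terms on the right are nonnegative, and the last is positive in the strict case. □

The next lemma is the estimate itself, written in coordinates.

**Lemma 3** *Let $D=\operatorname{diag}(\mu_1,\dots,\mu_n)$ with $\mu_1\ge\dots\ge\mu_n\ge0$. Let $\mu>0$ and $\gamma\in[0,1[$, and let the vectors $x\ne0$ and $y$ satisfy*

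$$(x,(D-\mu I)x)\ge0\qquad\text{and}\qquad\|y-Dx\|\le\gamma\,\|Dx-\mu x\|. \tag{6}$$

*Then $y\ne0$ and*

$$\mu':=\frac{(y,Dy)}{(y,y)}\ge\mu, \tag{7}$$

*with strict inequality unless $Dx=\mu x$. If $\mu\in\,]\mu_{k+1},\mu_k]$, then also*

$$\frac{\mu_k-\mu'}{\mu'-\mu_{k+1}}\le q^2\,\frac{\mu_k-\mu}{\mu-\mu_{k+1}}, \tag{8}$$

*where*

$$q=\gamma+(1-\gamma)\frac{\mu_{k+1}}{\mu_k}. \tag{9}$$

**PROOF.** We have $\|Dx\|^2-\|Dx-\mu x\|^2=2\mu(x,Dx)-\mu^2\|x\|^2\ge\mu^2\|x\|^2>0$, so (6) excludes $y=0$. Lemma 2 with $W=D$, $c=\mu$, $z=y$ gives (7), including its strict form.

Estimate (8) is trivial if $\mu'\ge\mu_k$, so let $\mu_{k+1}<\mu\le\mu'<\mu_k$. We may assume $\gamma>0$: if (6) holds with $\gamma=0$, it holds for the same vectors with every $\gamma>0$, and we let $\gamma\to0$ in (8). Changing the signs of $x_i$ and $y_i$ together where necessary, we may also assume that all $x_i\ge0$.

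Introduce the damped quantities

$$W=\gamma D+(1-\gamma)\mu_{k+1}I,\qquad c=\gamma\mu+(1-\gamma)\mu_{k+1}. \tag{10}$$

Then $W\ge0$, $c>0$, and $W-cI=\gamma(D-\mu I)$. The diagonal entries $w_i$ of $W$ satisfy

$$0<w_i/\mu_i\le q<1\quad(i\le k),\qquad\qquad w_i\ge\mu_i\quad(i>k).$$

Define the vector $z$ by

$$z_i=\begin{cases}(w_i/\mu_i)\,y_i,& i\le k,\\[2pt] w_ix_i+|y_i-\mu_ix_i|,& i>k.\end{cases} \tag{11}$$

In both cases $|z_i-w_ix_i|\le|y_i-\mu_ix_i|$, whence

$$\|z-Wx\|\le\|y-Dx\|\le\gamma\|Dx-\mu x\|=\|Wx-cx\|.$$

Also $(x,(W-cI)x)=\gamma(x,(D-\mu I)x)\ge0$. Thus Lemma 2 applies and, after division by $\gamma$, gives $\sum_i(\mu_i-\mu)z_i^2\ge0$. Now $|z_i|\le q|y_i|$ for $i\le k$, while $z_i\ge\mu_ix_i+|y_i-\mu_ix_i|\ge|y_i|$ for $i>k$. Therefore

$$\sum_{i>k}(\mu-\mu_i)\,y_i^2\le q^2\sum_{i\le k}(\mu_i-\mu)\,y_i^2. \tag{12}$$

On the other hand, the definition of $\mu'$ says that

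$$\sum_{i>k}(\mu'-\mu_i)\,y_i^2=\sum_{i\le k}(\mu_i-\mu')\,y_i^2=:S. \tag{13}$$

Here $S>0$, since all the coefficients are positive and $y\ne0$. The ratios of the coefficients in (12) to those in (13) are

$$\frac{\mu-\mu_i}{\mu'-\mu_i}=1-\frac{\mu'-\mu}{\mu'-\mu_i}\quad(i>k),\qquad\frac{\mu_i-\mu}{\mu_i-\mu'}=1+\frac{\mu'-\mu}{\mu_i-\mu'}\quad(i\le k).$$

The first is smallest at $i=k+1$, and the second is largest at $i=k$. Hence (12) implies

$$\frac{\mu-\mu_{k+1}}{\mu'-\mu_{k+1}}\,S\le q^2\,\frac{\mu_k-\mu}{\mu_k-\mu'}\,S,$$

which is (8). □

**PROOF of Theorem 1.** Put $\mu=1/\lambda$ and $\mu_i=1/\lambda_i$. Then (2) reads

$$\mu u'=A^{-1}u-(I-T^{-1}A)(A^{-1}u-\mu u). \tag{14}$$

Let $x$ and $y$ be the coordinate vectors of $u$ and $\mu u'$ in an $A$-orthonormal basis of eigenvectors of $A$. In these coordinates, the energy norm is the Euclidean norm and $A^{-1}$ is $D=\operatorname{diag}(\mu_i)$. In particular, $(x,Dx)=(u,u)=\mu(u,Au)=\mu(x,x)$. Together with (1) and (14), this gives (6).

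Lemma 3 applies with $\mu'=1/\lambda'$, and $Dx=\mu x$ means that $u$ is an eigenvector. Finally,

$$\frac{\mu_k-\mu}{\mu-\mu_{k+1}}=\frac{\lambda_{k+1}}{\lambda_k}\cdot\frac{\lambda-\lambda_k}{\lambda_{k+1}-\lambda},$$

and likewise for $\mu'$ and $\lambda'$, so (8)–(9) is (3). □

**Remark 4** *The choice (10) has a geometric explanation. Lemma 2 controls a ball whose radius is the full norm of the residual. The ball in (6) is smaller by the factor $\gamma$, so it has exactly the full radius for any matrix $\gamma D+sI$. The shift $s=(1-\gamma)\mu_{k+1}$ lowers $\mu_1,\dots,\mu_k$ and lowers none of the other eigenvalues. The map (11) takes the ball centered at $Dx$ into the ball centered at $Wx$, multiplying the first $k$ coordinates by at most $w_k/\mu_k$. This last number is the convergence factor $q$.*

**Remark 5** *As in Argentati et al. (2017), symmetry of $T$ is not required. The proof also covers the complex Hermitian case, treated by Knyazev and Neymeyr (2009). One makes $x_i\ge0$ by multiplying $x_i$ and $y_i$ by a common unimodular factor, and reads $y_i^2$, $z_i^2$ as $|y_i|^2$, $|z_i|^2$.*

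## 3 Generalized symmetric definite eigenvalue problems

Let $B$ be any real symmetric matrix, possibly singular or indefinite. From now on, $\mu_1\ge\dots\ge\mu_n$ are the eigenvalues of the pencil $B-\mu A$, the vectors $u_1,\dots,u_n$ are corresponding $A$-orthonormal eigenvectors, and $\mu(u)=(u,Bu)/(u,Au)$. Using the shift of Knyazev (1986), we fix a number $\alpha\le\mu_n$ and consider the step

$$u'=u+\frac{1}{\mu(u)-\alpha}\,T^{-1}\bigl(Bu-\mu(u)Au\bigr). \tag{15}$$

**Theorem 6** *Assume (1) and $\alpha\le\mu_n$. Let $u\neq0$ and $\mu=\mu(u)\in\,]\mu_{k+1},\mu_k]$, and let $u'$ be given by (15). Then $u'\ne0$ and $\mu'=\mu(u')\ge\mu$, with strict inequality unless $u$ is an eigenvector. Moreover, estimate (8) holds with*

$$q=1-(1-\gamma)\frac{\mu_k-\mu_{k+1}}{\mu_k-\alpha}. \tag{16}$$

**PROOF.** Replacing $B$ by $B-\alpha A$ and $\alpha$ by $0$ changes none of (8), (15), (16). So we may take $\alpha=0$, and then $\mu_n\ge0$ and $\mu>0$. Now (15) reads

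$$\mu u'=A^{-1}Bu-(I-T^{-1}A)(A^{-1}Bu-\mu u).$$

In the basis $u_1,\dots,u_n$, the matrix $A^{-1}B$ is $D=\operatorname{diag}(\mu_i)$. The coordinate vectors $x$ of $u$ and $y$ of $\mu u'$ satisfy (6) as before, and Lemma 3 gives all the assertions. □

For $B>0$ and $\alpha=0$, this is Theorem 4 of Knyazev and Neymeyr (2003), written in terms of $\mu=1/\lambda$. For $\alpha=\mu_n$, it is their Theorem 5. No limit in $\alpha$ is needed, because Lemma 3 admits zero eigenvalues.

## 4 Preconditioned subspace iterations

Let the columns of the $n$-by-$m$ matrix $U$ be Ritz vectors of the pencil:

$$U^TAU=I,\qquad U^TBU=M=\operatorname{diag}(\theta_1,\dots,\theta_m),\qquad\theta_1\ge\dots\ge\theta_m.$$

For $\theta_m>\alpha$, the block form of (15) computes

$$\hat U=U+T^{-1}(BU-AUM)(M-\alpha I)^{-1} \tag{17}$$

and then applies the Rayleigh–Ritz procedure to the column space of $\hat U$.

The extension of the single-vector estimate to each Ritz value is due to Neymeyr (2002). It follows quickly here, because the first condition in (6) is only an inequality.

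**Theorem 7** *Assume (1), $\alpha\le\mu_n$, and $\theta_m>\alpha$. Then $\hat U$ has rank $m$, and the Ritz values $\theta_1'\ge\dots\ge\theta_m'$ on its column space satisfy $\theta_j'\ge\theta_j$ for all $j$. The inequality is strict unless the span of the first $j$ columns of $U$ contains an eigenvector with the eigenvalue $\theta_j$. If $\theta_j\in\,]\mu_{k+1},\mu_k]$, then, with $q$ given by (16),*

$$\frac{\mu_k-\theta_j'}{\theta_j'-\mu_{k+1}}\le q^2\,\frac{\mu_k-\theta_j}{\theta_j-\mu_{k+1}}. \tag{18}$$

**PROOF.** Again we may take $\alpha=0$. In the basis $u_1,\dots,u_n$, let $X$ and $Y$ be the coordinate matrices of $U$ and $\hat UM$, and let $E$ represent $I-T^{-1}A$. With $R=DX-XM$, we have

$$X^TX=I,\qquad X^TR=0,\qquad Y=DX-ER,\qquad\|E\|\le\gamma.$$

Fix $j$. Take any nonzero $v\in\mathbb R^m$ with $v_i=0$ for $i>j$, and set $x=Xv$, $y=Yv$. Then $x\neq0$ and

$$(x,(D-\theta_jI)x)=(v,(M-\theta_jI)v)\ge0.$$

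The decomposition $Dx-\theta_jx=Rv+X(M-\theta_jI)v$ is orthogonal, so

$$\|y-Dx\|\le\gamma\|Rv\|\le\gamma\|Dx-\theta_jx\|.$$

Thus Lemma 3 applies with $\mu=\theta_j$. In particular $Yv\ne0$, which for $j=m$ proves the assertion on the rank.

The vectors $y$, together with zero, therefore form a $j$-dimensional subspace. Choose $v$ so that $\mu'=(y,Dy)/(y,y)$ is smallest. By the Courant–Fischer principle and (7), we have $\theta_j'\ge\mu'\ge\theta_j$, and the last inequality is strict unless $Dx=\theta_jx$. If $\theta_j\in\,]\mu_{k+1},\mu_k]$, then (8) implies (18), because $(\mu_k-t)/(t-\mu_{k+1})$ decreases for $t>\mu_{k+1}$. □

The choice $B=I$, $\alpha=0$ gives Theorem 9 of Knyazev and Neymeyr (2003). The choice $\alpha=\mu_n$ gives their Theorem 12, with the sign in their (30) and the indices in their (31) made consistent with their (20) and (21). In both cases, as in Theorem 1, we have made the exception to strict monotonicity explicit.

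**Remark 8** *Enlarging a trial subspace cannot decrease its $m$ largest Ritz values. Hence, as Knyazev and Neymeyr (2003) point out, (18) also holds for any Rayleigh–Ritz method whose trial subspace contains the columns of $U$ and of $T^{-1}(BU-AUM)$. Examples are preconditioned steepest ascent and the locally optimal block preconditioned conjugate gradient method. For these, it suffices that some scalar multiple of $T$ satisfy (1). No sharpness is claimed for such methods.*

## 5 A sharpness example

Let $\mu_k>\mu_{k+1}$ and $\gamma\in[0,1[$, and shift as before so that $\alpha=0$. The symmetric positive definite preconditioner $T=A/(1-\gamma)$ satisfies (1) with equality. For $u=u_k+\varepsilon u_{k+1}$ with $\varepsilon>0$, step (15) gives

$$\mu u'=\gamma\mu u+(1-\gamma)A^{-1}Bu.$$

This is a multiple of $u_k+\varepsilon'u_{k+1}$, where

$$\frac{\varepsilon'}{\varepsilon}=\frac{\gamma\mu+(1-\gamma)\mu_{k+1}}{\gamma\mu+(1-\gamma)\mu_k}.$$

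The fractions on the left and on the right of (8) equal $(\varepsilon')^2$ and $\varepsilon^2$, respectively. As $\varepsilon\to0$, we have $\mu\to\mu_k$ and $\varepsilon'/\varepsilon\to q$. Consequently, the factor $q$ in Theorems 1 and 6 cannot be replaced by any smaller number that is independent of $u$ and of the preconditioner satisfying (1). This is the sharpness asserted in Remarks 2 and 6 of Knyazev and Neymeyr (2003).

## Conclusion

Under assumption (1), the sharp convergence estimate for preconditioned inverse iteration follows from identity (5), used once for the original matrix and once for its damped version (10). The argument requires neither optimality conditions nor a reduction to two dimensions, and it serves equally for symmetric definite pencils and subspace iterations. We offer it as the textbook-level proof asked for by Knyazev and Neymeyr (2009).

## References

Argentati, M. E., Knyazev, A. V., Neymeyr, K., Ovtchinnikov, E. E., Zhou, M., 2017. Convergence theory for preconditioned eigenvalue solvers in a nutshell. Found. Comput. Math. 17 (3), 713–727. arXiv:1412.5005.

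Knyazev, A. V., 1986. Computation of eigenvalues and eigenvectors in mesh problems: algorithms and error estimates. Dept. Numerical Math., USSR Academy of Sciences, Moscow (in Russian). English translation: arXiv:2612.00465.

Knyazev, A. V., Neymeyr, K., 2003. A geometric theory for preconditioned inverse iteration. III: A short and sharp convergence estimate for generalized eigenvalue problems. Linear Algebra Appl. 358, 95–114.

Knyazev, A. V., Neymeyr, K., 2009. Gradient flow approach to geometric convergence analysis of preconditioned eigensolvers. SIAM J. Matrix Anal. Appl. 31, 621–628. arXiv:0801.3099.

Neymeyr, K., 2001a. A geometric theory for preconditioned inverse iteration. I: Extrema of the Rayleigh quotient. Linear Algebra Appl. 322, 61–85.

Neymeyr, K., 2001b. A geometric theory for preconditioned inverse iteration. II: Convergence estimates. Linear Algebra Appl. 322, 87–104.

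Neymeyr, K., 2002. A geometric theory for preconditioned inverse iteration applied to a subspace. Math. Comp. 71, 197–216.

Yserentant, H., 2016. A note on approximate inverse iteration. arXiv:1611.04141.
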